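\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{The rank threshold for error bounds of correlation matrices with prescribed entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $n\times n$ real correlation matrices whose entries are prescribed on the edges of a graph $G$. For every $G$ and every rank $\kappa$, we determine whether, for all feasible data, the distance from a completion to the completions of rank at most $\kappa$ is bounded by a multiple of its eigenvalue tail $\sum_{i>\kappa}\lambda_i$. Let $\ell$ be the length of a shortest induced cycle of $G$ with at least four vertices. The bound holds when $\kappa\le2$ and when $\kappa\ge n-\ell+3$. Apart from two explicit families of graphs, it fails for every $\kappa$ from $4$ to $n-\ell+2$. For $\kappa=3$ the answer depends on a vertex partition. The threshold comes from the linear syzygies of the ideal of unspecified entries, and no constraint qualification is assumed. As applications, we characterize when the rank penalty is exact for all data and all Lipschitz objectives, show that this can be decided in polynomial time for $\kappa\ne3$ but is coNP-complete for $\kappa=3$, and prove local linear convergence of an alternating projection method.

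\medskip\noindent
{\bf AMS Subject Classifications (2020): 90C26, 90C22, 15A83, 13D02}
\end{abstract}

\section{Introduction}

Let $\mathbb{S}^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm, and let $\mathbb{S}^n_+$ be its positive semidefinite cone. Fix a graph $G=(V,E)$ on $V=\{1,\dots,n\}$, a positive integer $\kappa$, and a correlation matrix $A$ of rank at most $\kappa$. We study the problem
\begin{equation}\label{prob}
\min\big\{f(X)\ |\ \rank(X)\le\kappa,\ X\in\Omega\big\},
\end{equation}
where
\[
\Omega=\Omega(G,A):=\big\{X\in\mathbb{S}^n_+\ |\ X_{ii}=1\ (i\in V),\ \ X_{ij}=A_{ij}\ (ij\in E)\big\}.
\]
Taking the prescribed values from such an $A$ just says that the feasible set $\F$ of \eqref{prob} is nonempty. The problem arises when a factor model is calibrated and some correlations must be kept fixed.

\medskip

Gao and Sun \cite{GS} treat problems of this kind through the penalty problem
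\begin{equation}\label{pen}
\min_{X\in\Omega}\big\{f(X)+\rho\,\tau(X)\big\},\qquad \tau(X):=\sum_{i=\kappa+1}^n\lambda_i(X).
\end{equation}
Bi and Pan \cite{BP} showed that this penalty is exact whenever there is a constant $c$ with
\begin{equation}\label{EB}
\dist(X,\F)\le c\,\tau(X)\quad\text{for all }X\in\Omega,
\end{equation}
and they proved \eqref{EB} when $G$ has no edges. They obtain a feasible point by truncating the spectrum and rescaling, which moves the off-diagonal entries. This raises a question: \emph{at a given rank, which entries can be prescribed without losing the error bound?} We call $G$ \emph{$\kappa$-calm} if \eqref{EB} holds for every correlation matrix $A$ of rank at most $\kappa$, with $c$ allowed to depend on $A$.

\medskip

Several earlier results bear on this question. Qian, Pan and Liu \cite{QPL} derived \eqref{EB} from a transversality condition at the feasible points. Qi \cite{Qi} proved that $G$ is chordal if and only if constraint nondegeneracy holds at every completion of all data that are positive definite on the cliques. Together these results cover chordal graphs with nonsingular clique blocks. Sekiguchi and Tanigawa \cite{ST} study the data that admit a degenerate completion, and Tanigawa \cite{Tan} relates $G$ to the singularity degree of the convex completion problem. For general rank constrained affine sets, Chen, Sun and Zhang \cite{CSZ} give a H\"olderian bound whose exponent is exponentially small in the matrix size. None of these works decides \eqref{EB} for a given graph and a given rank.

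\medskip

In this paper we answer the question for all $G$ and $\kappa$ (Theorem \ref{main}). A \emph{hole} is an induced cycle with at least four vertices. Let $\ell$ be the length of a shortest hole, with $\ell=\infty$ if $G$ is chordal. We show that $G$ is $\kappa$-calm for $\kappa\le2$ and for $\kappa\ge n-\ell+3$. Outside two explicit families, $G$ is not $\kappa$-calm for any $\kappa$ with $4\le\kappa\le n-\ell+2$. Rank three follows a different rule, and it is the only rank at which the property is hard to recognize.

\medskip

The threshold rests on a theorem of Eisenbud, Green, Hulek and Popescu \cite{EGHP}, which expresses $\ell$ through linear syzygies. Blekherman, Sinn and Velasco \cite{BSV} brought this theorem into matrix completion, in order to bound the ranks of extreme rays. We use it to prove transversality, after removing the kernels of the clique blocks as in facial reduction \cite{DPW}. That removal requires projecting a union of subspaces from its own points. Han and Kwak \cite{HK} showed that projection from a smooth point loses at most one step of linear syzygies. Our points may be singular, and Lemma \ref{proj} proves the corresponding statement for them.

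\medskip

We use the following notation.
\begin{itemize}
\item Eigenvalues are ordered as $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $X_J$ is the principal submatrix indexed by $J$. Vectors $p_i$ with $X_{ij}=\langle p_i,p_j\rangle$ are \emph{Gram vectors} of $X$. A nearest point to $X$ in a closed set $\mathcal{S}$ is written $\Pi_{\mathcal S}(X)$. Constants in $O(\cdot)$ may depend on $G$, $\kappa$ and $A$.
\item $G$ is a \emph{generalized wheel} if it has a hole such that every vertex outside the hole is adjacent to all other vertices of $G$. Cycles of length at least four are included.
\item A \emph{ring partition} of $G$ is a partition $V=V_1\cup V_2\cup V_3\cup V_4$ with two properties. First, no edge joins $V_1$ to $V_3$ or $V_2$ to $V_4$. Second, there are connected sets $Q_i\subseteq V_i$ such that an edge joins $Q_i$ to $Q_{i+1}$ for each $i$ modulo $4$.
\end{itemize}

\section{Lipschitzian type error bounds}

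Put $\Gamma(\omega):=\{X\in\Omega\ |\ \tau(X)=\omega\}$. Calmness of this multifunction at $0$ for $\overline X\in\F$ means that the inequality in \eqref{EB} holds, with some constant, for all $X\in\Omega$ near $\overline X$.

\begin{lemma}[{\cite[Theorem 2.1]{BP}}]\label{local}
The bound \eqref{EB} holds if and only if $\Gamma$ is calm at $0$ for every $\overline X\in\F$.
\end{lemma}

Since $\Omega$ is bounded, it is also enough to prove \eqref{EB} when $\tau(X)$ is small. We first treat the ranks $\kappa\ge n-\ell+3$, then three further classes of problems, and finally show that the bound fails in all other cases.

\subsection{Error bounds above the threshold}

An \emph{arrangement} $\Sigma$ is a finite nonempty union of linear subspaces of a finite dimensional real vector space $\mathbb V$. Let $\R[\Sigma]$ be the graded ring of polynomial functions on $\Sigma$. For a subspace $W\subseteq\mathbb V^*$ and a graded module $M$ over the polynomial ring $\Sym(W)$, write
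\[
H_i(W;M):=\operatorname{Tor}_i^{\Sym(W)}(M,\R)
\]
for the Koszul homology, graded so that $\bigwedge^iW\otimes M_j$ has degree $i+j$. It is finite dimensional if $M$ is finitely generated, and $H_0(W;M)=M/WM$. We call $(M,W)$ \emph{$p$-linear} if
\[
H_i(W;M)_j=0\quad\text{whenever } i\le p\text{ and } j\ge i+2.
\]
We call $\Sigma$ $p$-linear if $(\R[\Sigma],\mathbb V^*)$ is. For $p\ge1$ this is property $\mathbf N_{2,p}$ of \cite{EGHP}.

Let $\Sigma_G\subseteq\R^n$ consist of the vectors supported on a clique of $G$. Its ideal is generated by the monomials $x_ix_j$ with $i\ne j$ and $ij\notin E$.

\begin{lemma}[{\cite[Theorem 2.1]{EGHP}}]\label{eghp}
The arrangement $\Sigma_G$ is $p$-linear for every integer $p\le\ell-3$.
\end{lemma}

The cited theorem is stated for $p>1$ over an algebraically closed field. The case $p\le1$ holds because the generators are quadratic, and extending the field does not change the dimensions of the homology groups.

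\begin{lemma}\label{drop}
Let $W^+=W\oplus\R x$, and let $(M,W^+)$ be $p$-linear with $p\ge1$. Then multiplication $x:H_i(W;M)_j\to H_i(W;M)_{j+1}$ is
\begin{description}
\item[(a)] surjective if $i\le p$ and $j\ge i+1$;
\item[(b)] injective if $i\le p-1$ and $j\ge i+2$.
\end{description}
If moreover $M$ is finitely generated over $\Sym(W)$, then $(M,W)$ is $(p-1)$-linear.
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the standard exact sequence of Koszul homology
\[
H_{i+1}(W^+;M)_{j+1}\longrightarrow H_i(W;M)_j\stackrel{x}{\longrightarrow}H_i(W;M)_{j+1}\longrightarrow H_i(W^+;M)_{j+1}.
\]
In the finitely generated case $H_i(W;M)_j=0$ for large $j$, so (b) gives the last assertion.
\end{proof}

\begin{lemma}\label{proj}
Let $\Sigma\subseteq\mathbb V$ be a $p$-linear arrangement with $p\ge1$, and let $0\ne k\in\Sigma$. Then the image $\Sigma'$ of $\Sigma$ in $\mathbb V/\R k$ is $(p-1)$-linear.
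\end{lemma}
\begin{proof}
Let $W$ be the space of linear forms vanishing at $k$, and choose $x\in\mathbb V^*$ with $x(k)=1$. Put $R=\R[\Sigma]$. Then $R'=\R[\Sigma']$ is the subalgebra of $R$ generated by $W$.

Let $\Sigma_1$ be the union of those subspaces of the arrangement that contain $k$. It is invariant under translation by $\R k$. Hence $\R[\Sigma_1]$ is a polynomial ring $T[x]$, where $T$ is the subalgebra generated by $W$. Restriction to $\Sigma_1$ gives an exact sequence
\begin{equation}\label{seq}
0\longrightarrow P\longrightarrow R\longrightarrow T[x]\longrightarrow0.
\end{equation}
The kernel $P$ embeds in the direct sum of the rings $\R[L]$ over the remaining subspaces $L$. Since $k\notin L$, the restriction $W\to L^*$ is onto. Thus $P$ is finitely generated over $\Sym(W)$, and its Koszul homology vanishes in large degrees. Consequently the map
\[
\varphi_i:H_i(W;R)\longrightarrow H_i(W;T[x])=H_i(W;T)[x]
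\]
is bijective in large degrees. It commutes with $x$, and $x$ acts injectively on its target.

Let $i\le p$, and let $\xi$ be an element of the target of degree $j\ge i+1$. For large $m$, the element $x^m\xi$ lies in the image of $\varphi_i$. By Lemma \ref{drop}(a) it equals $\varphi_i(x^m\eta)$ for some $\eta$ of degree $j$, and so $\xi=\varphi_i(\eta)$. Thus $\varphi_i$ is surjective in degrees $j\ge i+1$. By Lemma \ref{drop}(a) again, every element of the target of degree at least $i+2$ is a multiple of $x$. This says that $(T,W)$ is $p$-linear.

Now let $i\le p-1$ and $j\ge i+2$. An element of degree $j$ in $\ker\varphi_i$ is killed by a large power of $x$, so it is zero by Lemma \ref{drop}(b). In degree $j$, therefore, $\varphi_{i+1}$ is surjective and $\varphi_i$ is injective. The long exact sequence of \eqref{seq} gives $H_i(W;P)_j=0$. Thus $(P,W)$ is $(p-1)$-linear.

The case $i=0$ shows that $P$ is generated over $\Sym(W)$ in degrees at most one. We have $P_0=0$, and the elements of $P_1$ are linear forms vanishing at $k$. Hence $P\subseteq R'$, and $0\to P\to R'\to T\to0$ is exact. Its long exact sequence shows that $(R',W)$ is $(p-1)$-linear.
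\end{proof}

The next proposition is the only algebraic fact used later. Its case $K=\{0\}$ is the restriction theorem \cite[Theorem 1.2]{EGHP} for an empty intersection.

\begin{proposition}\label{extend}
Let $N\subseteq\R^n$ be a subspace with $\dim N\le\ell-3$, and let $K$ be the span of $N\cap\Sigma_G$. For every $S\in\mathbb S^n$ with $SK=\{0\}$ there is $D\in\mathbb S^n$ such that
\[
D_{ij}=0\ \ (i=j\text{ or }ij\in E),\qquad DK=\{0\},\qquad y^{\mathbb T}Dy=y^{\mathbb T}Sy\ \ (y\in N).
\]
\end{proposition}
\begin{proof}
By Lemma \ref{eghp}, $\Sigma_G$ is $(\dim N)$-linear. Choose a basis of $K$ inside $\Sigma_G$ and project from its vectors one after another. By Lemma \ref{proj}, the image $\overline\Sigma$ of $\Sigma_G$ in $\mathbb V=\R^n/K$ is $r$-linear, where $r=\dim(N/K)$. By the definition of $K$, the subspace $N/K$ meets $\overline\Sigma$ only at the origin.

Let $U\subseteq\mathbb V^*$ be the annihilator of $N/K$. It has codimension $r$, and it restricts onto the dual of each subspace of $\overline\Sigma$. So $\overline R=\R[\overline\Sigma]$ is finitely generated over $\Sym(W)$ for every $W\supseteq U$. Applying Lemma \ref{drop} $r$ times, we find that $(\overline R,U)$ is $0$-linear. In particular $\overline R_2=U\overline R_1$.

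Thus every quadratic form on $\mathbb V$ is the sum of a form vanishing on $\overline\Sigma$ and a form vanishing on $N/K$. Decompose the form induced by $S$ in this way, and let $D$ be the matrix of the first summand, pulled back to $\R^n$. A form vanishes on $\Sigma_G$ exactly when its matrix is zero on the diagonal and on $E$, so $D$ has the three properties.
\end{proof}

We return to $\Omega(G,A)$ and define
\[
K:=\operatorname{span}(\ker A\cap\Sigma_G),\qquad
\mathcal L:=\{D\in\mathbb S^n\ |\ DK=\{0\},\ D_{ij}=0\text{ if }i=j\text{ or }ij\in E\},
\]
\[
\mathcal A:=A+\mathcal L,\qquad \mathcal P:=\{X\in\mathbb S^n_+\ |\ \rank(X)\le\kappa\}.
\]
For $X\in\Omega$ and $y\in\Sigma_G$ we have $y^{\mathbb T}Xy=y^{\mathbb T}Ay$. Therefore
\begin{equation}\label{kernel}
\ker X\cap\Sigma_G=\ker A\cap\Sigma_G\quad\text{for all }X\in\Omega.
\end{equation}
It follows that $\Omega=\mathcal A\cap\mathbb S^n_+$ and $\F=\mathcal A\cap\mathcal P$.

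\begin{theorem}\label{high}
If $\kappa\ge n-\ell+3$, then $G$ is $\kappa$-calm. In particular, a chordal graph is $\kappa$-calm for every $\kappa$.
\end{theorem}
\begin{proof}
We may assume that $\Omega$ contains a matrix $X^+$ of rank greater than $\kappa$, since otherwise $\Omega=\F$. For $X\in\mathcal A$ put $\Delta(X):=X-\Pi_{\mathcal P}(X)$. A projection onto $\mathcal P$ keeps the positive eigenvalues among the $\kappa$ largest and replaces all others by zero. Hence $\Delta(X)K=\{0\}$ and $\Delta(X)\Pi_{\mathcal P}(X)=0$. Moreover, $S=\Delta(X)$ satisfies
\begin{equation}\label{alt}
\rank(S)\le n-\kappa-\dim K\qquad\text{or}\qquad S\preceq0,
\end{equation}
according to whether or not $X$ has at least $\kappa$ positive eigenvalues. We claim that there are $\delta>0$ and $\gamma\in(0,1)$ such that, for every choice of the projection,
\begin{equation}\label{angle}
\|\Pi_{\mathcal L}(\Delta(X))\|_F\ge\gamma\|\Delta(X)\|_F\quad\text{if }X\in\mathcal A\text{ and }\dist(X,\mathcal P)\le\delta.
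\end{equation}

Suppose not. Then there are $X^m\in\mathcal A$ with $0\ne\Delta(X^m)\to0$ such that the matrices $S^m=\Delta(X^m)/\|\Delta(X^m)\|_F$ satisfy $\Pi_{\mathcal L}(S^m)\to0$. The matrices $\Pi_{\mathcal P}(X^m)$ are positive semidefinite with bounded diagonals, so they are bounded. Along a subsequence, $X^m\to\overline X\in\F$ and $S^m\to S$. The limit $S$ has norm one, is orthogonal to $\mathcal L$, and satisfies $SK=\{0\}$, $S\overline X=0$ and \eqref{alt}.

If $S\preceq0$, then $\langle S,X^+\rangle=\langle S,\overline X\rangle=0$ gives $\operatorname{range}(S)\subseteq\ker X^+\cap K^\perp$. So the rank inequality in \eqref{alt} holds in both cases. The subspace $N=K\oplus\operatorname{range}(S)$ therefore lies in $\ker\overline X$ and has dimension at most $n-\kappa\le\ell-3$. By \eqref{kernel}, $N\cap\Sigma_G$ spans $K$. Proposition \ref{extend} yields $D\in\mathcal L$ whose quadratic form agrees with that of $S$ on $\operatorname{range}(S)$. Then $0=\langle S,D\rangle=\langle S,S\rangle=1$, a contradiction. This proves \eqref{angle}.

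Now take $X^0\in\mathcal A$ with $\dist(X^0,\mathcal P)\le\delta$, and define
\[
X^{k+1}:=\Pi_{\mathcal A}(\Pi_{\mathcal P}(X^k))=X^k-\Pi_{\mathcal L}(\Delta(X^k)).
\]
With $\theta=\sqrt{1-\gamma^2}$, inequality \eqref{angle} gives inductively
\[
\dist(X^{k+1},\mathcal P)\le\|\Delta(X^k)-\Pi_{\mathcal L}(\Delta(X^k))\|_F\le\theta\dist(X^k,\mathcal P).
\]
Also $\|X^{k+1}-X^k\|_F\le\dist(X^k,\mathcal P)$. Hence $X^k$ converges to a point $X^\infty\in\F$, and
\begin{equation}\label{rate}
\|X^k-X^\infty\|_F\le\frac{\theta^k}{1-\theta}\dist(X^0,\mathcal P).
\end{equation}
For $X^0\in\Omega$ we have $\dist(X^0,\mathcal P)\le\tau(X^0)$. Taking $k=0$ proves \eqref{EB} for $\tau(X^0)\le\delta$.
\end{proof}

\subsection{Error bounds below the threshold}

Three classes of problems satisfy the error bound for more elementary reasons.

\medskip

{\bf (1) Ranks at most three.} Here the Gram vectors can be corrected one at a time.

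\begin{proposition}\label{low}
Every graph is $1$-calm and $2$-calm. Every graph without a ring partition is $3$-calm.
\end{proposition}
\begin{proof}
Assume $\kappa<n$, and let $X\in\Omega$ with $\tau=\tau(X)$ small. The eigenvalue decomposition provides Gram vectors $p_i=(y_i,z_i)\in\R^\kappa\times\R^{n-\kappa}$ with $\sum_i\|z_i\|^2=\tau$. Thus $\langle y_i,y_j\rangle=X_{ij}+O(\tau)$. It suffices to find unit vectors $q_i=y_i+O(\tau)$ in $\R^\kappa$ with $\langle q_i,q_j\rangle=A_{ij}$ on all edges.

An edge with $A_{ij}=\pm1$ forces $p_j=A_{ij}p_i$. We contract all such edges and keep one representative of each resulting class. The other vectors are recovered from the representatives by fixed signs. A ring partition of the contracted graph pulls back to one of $G$. So we may assume that $|A_{ij}|<1$ on all edges.

We use the following step. Let $J\cup\{v\}$ be a clique with $v\notin J$ and $|J|\le\kappa-1\le2$, so that $A_J$ is nonsingular. Suppose that vectors $q_j=y_j+O(\tau)$, $j\in J$, with Gram matrix $A_J$ have been chosen. Write $p_v=\sum_{j\in J}c_jp_j+w$ with $w\perp p_j$ for $j\in J$. The numbers $c_j$ and $d=\|w\|$ depend only on $A$. The last $n-\kappa$ coordinates of $w$ are $O(\sqrt\tau)$, so the vector $h$ of its first $\kappa$ coordinates satisfies
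\[
\langle h,q_j\rangle=O(\tau)\ \ (j\in J),\qquad\|h\|^2=d^2+O(\tau).
\]
If $d=0$, then $h=0$ and we set $h'=0$. If $d>0$, we project $h$ onto the orthogonal complement of the $q_j$ and rescale to length $d$, obtaining $h'=h+O(\tau)$. In both cases $q_v=\sum_{j\in J}c_jq_j+h'$ is a unit vector, equals $y_v+O(\tau)$, and has the prescribed inner products with the $q_j$. We say that $v$ is \emph{attached} to $J$. If $|J|=\kappa-1$, at most two unit vectors have these inner products.

\medskip\noindent
{\bf Case 1:} $\kappa=1$. All entries of $A$ are $\pm1$, so no edges remain. Attach every vertex to the empty set.

\medskip\noindent
{\bf Case 2:} $\kappa=2$. In each component choose a rooted spanning tree. Attach the root to the empty set and every other vertex to its parent. The Gram matrix obtained on the component belongs to a finite set independent of $X$. Its entries on the edges are within $O(\tau)$ of those of $A$, so they equal those of $A$ when $\tau$ is small.

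\medskip\noindent
{\bf Case 3:} $\kappa=3$ and there is no ring partition. Let $B$ be a $2$-connected block and $b\in B$. We claim that the neighbors of $b$ in $B$ induce a connected graph. Otherwise take a shortest path in $B-b$ joining two of their components. Its interior is nonempty and contains no neighbor of $b$. Let $V_1=\{b\}$, let $V_2$ be the component containing the first end of the path, let $V_4$ consist of the other neighbors of $b$ in $G$, and let $V_3$ be the rest. No edge joins $V_2$ to $V_4$, since such an edge would form a triangle with $b$ and hence lie in $B$. The vertex $b$, the first end, the interior and the last end serve as $Q_1,\dots,Q_4$. This is a ring partition, a contradiction.

It follows that $B$ can be ordered, starting with any edge, so that each further vertex is adjacent to both ends of an edge among the earlier vertices. Indeed, while the ordering is incomplete, some listed vertex $b$ has an unlisted neighbor in $B$. It also has a listed neighbor. By the claim, some listed neighbor of $b$ is adjacent to an unlisted one, and we add the latter.

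Process the blocks, including bridges and isolated vertices, so that each meets the union of the earlier ones in at most one vertex. Start each block at that vertex, or at a vertex attached to the empty set if there is none. Attach the second vertex to the first, and every further vertex to an edge as above. After each step, the Gram matrix of the vectors chosen in this block lies in a finite set independent of $X$. As in Case 2, all edge constraints among these vectors hold exactly when $\tau$ is small, so the next step is allowed. Every edge lies in a block, which completes the proof.
\end{proof}

{\bf (2) Generalized wheels.} A Schur complement reduces these graphs to cycles and forests. We use the following consequence of the Courant--Fischer theorem:
\begin{equation}\label{CF}
\lambda_j(B)\le\|M^{-1}\|_2^2\,\lambda_j(M^{\mathbb T}BM)\quad\text{for }B\succeq0\text{ and invertible }M.
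\end{equation}

\begin{proposition}\label{wheel}
A generalized wheel is $\kappa$-calm for every $\kappa$.
\end{proposition}
\begin{proof}
A cycle has $n-\ell+3=3$. By Theorem \ref{high} and Proposition \ref{low}, cycles and forests are therefore calm at every rank.

In general, let $Q$ be the set of vertices outside the hole and put $r=\rank(A_Q)$. The rows of $X\in\Omega$ indexed by $Q$ are prescribed. So the generalized Schur complement of $A_Q$ in $X$ ranges over all positive semidefinite matrices with certain fixed entries on the diagonal and on the edges of the hole. Delete its indices with zero diagonal entry and scale the other diagonal entries to one. This gives a fixed invertible matrix $M$ with
\[
\Omega=\big\{M^{\mathbb T}(I_r\oplus Y\oplus0)M\ |\ Y\in\Omega(G',A')\big\},
\]
where $G'$ is an induced subgraph of the hole and $\rank(A')\le\kappa-r$.

If $G'$ has at most $\kappa-r$ vertices, then $\Omega=\F$. Otherwise $\kappa-r\ge1$, and \eqref{CF} gives $\lambda_{\kappa+1}(I_r\oplus Y\oplus0)=O(\tau(X))$. When this eigenvalue is less than one, it equals $\lambda_{\kappa-r+1}(Y)$. Since $G'$ is $(\kappa-r)$-calm, $Y$ is within $O(\tau(X))$ of a matrix of rank at most $\kappa-r$ in $\Omega(G',A')$. The corresponding point of $\Omega$ lies in $\F$ and is within $O(\tau(X))$ of $X$.
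\end{proof}

{\bf (3) Complements of matchings.} In this class each row has at most one unspecified entry.

\begin{proposition}\label{match}
If $n\ge7$ and the non-edges of $G$ are pairwise disjoint, then $G$ is $4$-calm.
\end{proposition}
\begin{proof}
Let $Q$ be a largest clique for which $A_Q$ is nonsingular. Then $|Q|\le4$.

\medskip\noindent
{\bf Case 1:} $|Q|=4$. Fix $\overline X\in\F$ and let $X\in\Omega$ be near $\overline X$. For $v\notin Q$ put $b_v=(X_{uv})_{u\in Q}$. The Schur complement $Y$, with entries $Y_{vw}=X_{vw}-b_v^{\mathbb T}A_Q^{-1}b_w$, is positive semidefinite and vanishes at $\overline X$. The matrix $X$ is congruent to $A_Q\oplus Y$ by a matrix with uniformly bounded inverse, so \eqref{CF} gives $Y=O(\tau(X))$.

The vector $b_v$ has at most one unspecified entry. If it has one, let $x$ be the deviation of that entry from its value at $\overline X$. Then $Y_{vv}=\alpha x-\beta x^2$ with constants $\alpha$ and $\beta>0$. If $\alpha=0$, then $Y_{vv}\ge0$ forces $x=0$. If $\alpha\ne0$, then $|x|\le2Y_{vv}/|\alpha|$ for small $x$. Since $X_{vw}=b_v^{\mathbb T}A_Q^{-1}b_w+Y_{vw}$, it follows that $\|X-\overline X\|_F$ is at most a constant times $\tau(X)$ near $\overline X$. Now apply Lemma \ref{local}.

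\medskip\noindent
{\bf Case 2:} $|Q|\le3$. Let $T$ be the set of vertices outside $Q$ that are adjacent to all of $Q$. Then $|T|\ge n-2|Q|\ge1$, and every non-edge either meets $Q$ or lies in $T$. By the choice of $Q$, the Gram vectors of any $X\in\Omega$ satisfy $p_v=\sum_{u\in Q}c_{vu}p_u$ for $v\in T$, with coefficients independent of $X$. Hence $X_T$ is constant on $\Omega$.

Fix $v\in T$ and $u\in Q$ with $c_{vu}\ne0$. If $u$ has a non-neighbor $u'$, then $X_{uu'}$ is the only unspecified entry in the equation $X_{vu'}=\sum_{w\in Q}c_{vw}X_{wu'}$, so it is constant too. Thus at most two non-edges carry nonconstant entries. Adding the other non-edges to $G$ does not change $\Omega$. The new graph is chordal or a generalized wheel, so Theorem \ref{high} or Proposition \ref{wheel} applies.
\end{proof}

\subsection{Sharpness and the classification}

In each of the next two propositions, a curve in $\Omega$ moves away from $\F$ at first order while $\tau$ grows at second order. We assign a single vector to a whole class of vertices, as is done in constructions of flexible frameworks (see, e.g., \cite{GGLS}). Let $e_0,\dots,e_\kappa$ be orthonormal vectors.

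\begin{proposition}\label{bad1}
Let $\kappa\ge3$, and let $V$ be partitioned into nonempty sets $V_1,\dots,V_{\kappa+2}$ so that no edge joins $V_1$ to $V_3$, or $V_4$ to $V_2\cup V_5$. Suppose there are connected sets $Q_i\subseteq V_i$, $1\le i\le4$, with an edge between $Q_i$ and $Q_{i+1}$ for each $i$ modulo $4$. Then $G$ is not $\kappa$-calm.
\end{proposition}
\begin{proof}
For small $t\ge0$ put $a=\sqrt{1-t^2}$ and $b=\sqrt{1-1/(4a^2)}$, and define the unit vectors
\[
p_1=\frac{e_1}{2a}+be_2,\qquad p_2=ae_1+te_0,\qquad p_3=\frac{e_1}{2a}-be_2,\qquad p_4=ae_1+te_3,
\]
and $p_m=e_{m-2}$ for $5\le m\le\kappa+2$. Assign $p_m$ to every vertex of $V_m$, and let $X(t)$ be the resulting Gram matrix. Only $\langle p_1,p_3\rangle$, $\langle p_2,p_4\rangle$ and $\langle p_4,p_5\rangle=t$ depend on $t$. So $A:=X(0)$ has rank $\kappa$ and $X(t)\in\Omega(G,A)$. Dropping the coordinate along $e_0$ shows that $\tau(X(t))\le nt^2$.

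Let $Z$ be a nearest point of $\F$ to $X(t)$, and put $\eta=\|Z-X(t)\|_F$. Then $Z\to A$ as $t\to0$. Take Gram vectors of $Z$ in $\R^\kappa$. For $i\le4$ they have a common value $q_i$ on $Q_i$, because $Q_i$ is connected by edges with entry one. For $m\ge5$ let $q_m$ be the vector of some vertex in $V_m$.

Let $P$ be the orthogonal projection onto the span of $q_1$ and $q_3$, and put $h_i=q_i-Pq_i$. Each of $q_2,q_4$ has inner product $1/2$ with each of $q_1,q_3$. Hence $Pq_2=Pq_4$ and $\|h_2\|=\|h_4\|$.

The vectors $q_1,q_3,q_5,\dots,q_{\kappa+2}$ form a basis of $\R^\kappa$ whose Gram matrix tends to a nonsingular limit. For $m\ge5$, the inner products of $q_m$ with $q_1,q_2,q_3$ are $O(\eta)$. So $Pq_m=O(\eta)$, and $h_2$ has inner product $O(\eta)$ with every basis vector. Therefore $\|h_4\|=\|h_2\|=O(\eta)$. But $\langle h_4,q_5\rangle=t+O(\eta)$, and thus $t=O(\eta)$. This is incompatible with \eqref{EB} as $t\downarrow0$.
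\end{proof}

\begin{proposition}\label{bad2}
Suppose that $G$ has at least three non-edges and that its non-edges are pairwise disjoint. If $5\le\kappa\le n-2$, or if $\kappa=4$ and $n=6$, then $G$ is not $\kappa$-calm.
\end{proposition}
\begin{proof}
Let $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ be non-edges. For small $t\ge0$ put $a=\frac12\sqrt{3-2t^2}$ and
\[
p_1=e_1,\qquad p_2=ae_1+\tfrac12(e_3-te_4+te_0),\qquad p_5=e_3,
\]
\[
p_3=e_2,\qquad p_4=ae_2+\tfrac12(e_3-te_4-te_0),\qquad p_6=\frac{te_3+e_4}{\sqrt{1+t^2}}.
\]
Assign $e_5,\dots,e_\kappa$ to the other $n-6$ vertices, using each at least once. The hypotheses on $\kappa$ allow this. Let $X(t)$ be the Gram matrix of these unit vectors. On the edges meeting $\{1,\dots,6\}$ its entries are zero, except for $X_{24}=1/4$ and $X_{25}=X_{45}=1/2$. Thus $A:=X(0)$ has rank $\kappa$, $X(t)\in\Omega(G,A)$, and $\tau(X(t))\le t^2/2$.

Let $Z\in\F$ be near $A$, with Gram vectors $q_i\in\R^\kappa$. The vectors $q_i$ with $i>6$ span at least $\kappa-4$ dimensions and are orthogonal to $q_1,\dots,q_6$. So $q_1,\dots,q_6$ span at most four dimensions. The components $h_1,\dots,h_4$ of $q_1,\dots,q_4$ orthogonal to $q_5$ and $q_6$ therefore lie in a plane, which has the orthonormal basis $h_1=q_1$, $h_3=q_3$. Since $h_2\perp h_3$ and $h_4\perp h_1$, we obtain
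\[
0=\langle h_2,h_4\rangle=\frac14-\frac1{4(1-Z_{56}^2)}.
\]
Hence $Z_{56}=0$. For small $t$ this gives $\dist(X(t),\F)\ge t/\sqrt{1+t^2}$, so \eqref{EB} fails.
\end{proof}

We can now give the complete answer.

\begin{theorem}\label{main}
Let $G$ have $n$ vertices and shortest hole length $\ell$, and let $\kappa\ge1$. Then $G$ is $\kappa$-calm if and only if at least one of the following holds:
\begin{description}
\item[(a)] $\kappa\le2$ or $\kappa\ge n-\ell+3$;
\item[(b)] $G$ is a generalized wheel;
\item[(c)] $\kappa=3$ and $G$ has no ring partition;
\item[(d)] $\kappa=4$, $n\ge7$, and the non-edges of $G$ are pairwise disjoint.
\end{description}
\end{theorem}
\begin{proof}
``$\Longleftarrow$''. Combine Theorem \ref{high} with Propositions \ref{low}--\ref{match}.

\medskip\noindent
``$\Longrightarrow$''. Suppose that (a)--(d) all fail. Then $3\le\kappa\le n-\ell+2$.

\medskip\noindent
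{\bf Case 1:} $\kappa=3$. Take a ring partition, with the sets $Q_i$ of least total size, and choose an edge between each pair of consecutive sets. By minimality, each $Q_i$ is an induced path between the ends of its two chosen edges. A second edge between consecutive sets would allow one of these paths to be shortened. So $\bigcup_iQ_i$ induces a hole. Since (b) fails, some vertex $v$ lies outside it, and we may rotate the indices so that $v\in V_2$. Move $v$ to a new class $V_5$ and apply Proposition \ref{bad1}.

\medskip\noindent
{\bf Case 2:} $\kappa\ge4$, and for some shortest hole $H$ there are non-adjacent vertices $u\in H$ and $v\notin H$. Put $V_4=\{u\}$ and $V_5=\{v\}$. Let $V_1$ and $V_3$ each consist of one of the two neighbors of $u$ on $H$, and let $V_2$ be the rest of $H$. Since $1\le\kappa-3\le n-\ell-1$, the remaining vertices can be split into $\kappa-3$ nonempty classes. Proposition \ref{bad1} applies again.

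\medskip\noindent
{\bf Case 3:} $\kappa\ge4$, and every shortest hole is completely joined to the vertices outside it. Fix such a hole $H$. Since (b) fails, there is a non-edge outside $H$. Any such non-edge forms a hole of length four with two non-adjacent vertices of $H$. So $\ell=4$, and every non-edge of $G$ lies in a four-vertex hole that is completely joined to the other vertices. Consequently the non-edges are pairwise disjoint, and there are at least three of them. Since $\kappa\le n-2$ and (d) fails, Proposition \ref{bad2} applies.
\end{proof}

\section{Applications of the error bounds}

We apply the preceding results to the penalty problem \eqref{pen} and to the computation of a feasible point of \eqref{prob}.

\subsection{Exactness of the rank penalty}

We call the penalty \emph{exact} if \eqref{prob} and \eqref{pen} have the same global solutions for all sufficiently large $\rho$.

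\begin{theorem}\label{exact}
For given $G$ and $\kappa$, the penalty is exact for every correlation matrix $A$ of rank at most $\kappa$ and every Lipschitz function $f$ if and only if one of conditions {\rm(a)--(d)} of Theorem \ref{main} holds. This property can be decided in polynomial time when $\kappa\ne3$. Deciding it for $\kappa=3$ is coNP-complete.
\end{theorem}
\begin{proof}
If \eqref{EB} holds and $f$ has Lipschitz constant $L$ on $\Omega$, the solution sets agree for $\rho>cL$ by \cite[Theorem 3.1]{BP}. Conversely, take $f=-\dist(\cdot,\F)$. If the solution sets agree for some $\rho$, then \eqref{pen} has optimal value zero, which is \eqref{EB} with $c=\rho$. This proves the first assertion.

Conditions (b) and (d) are easily tested. To compute $\ell$, consider each induced path $u,v,w$ and find a shortest path from $u$ to $w$ that avoids $v$ and its other neighbors. So (a) can also be tested in polynomial time.

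For $\kappa=3$, a graph fails to be calm exactly when it is not a cycle and has a ring partition. Indeed, chordal graphs and graphs with a vertex adjacent to all others have no ring partition. A ring partition with its sets $Q_i$ is a polynomial certificate, so the problem is in coNP.

For hardness we use a theorem of Martin and Paulusma \cite{MP}: it is NP-complete to decide whether a connected graph has a \emph{disconnected cut}, that is, a vertex set $U$ with both $G[U]$ and $G-U$ disconnected. As is known, only graphs of diameter two matter. A complete graph has no such cut. If some vertex is at distance three from $u$, then $u$ together with the vertices at distance two from $u$ is one. We may therefore assume that $G$ has diameter two and $n\ge6$. In particular, $G$ is not a cycle.

A ring partition gives the disconnected cut $V_1\cup V_3$. Conversely, let $U$ be a disconnected cut. Choose distinct components $Q_1,Q_3$ of $G[U]$ and distinct components $Q_2,Q_4$ of $G-U$. A path of length at most two joins $Q_i$ to $Q_{i+1}$, and its middle vertex, if there is one, belongs to one of these two components. So an edge joins them. Then $Q_1$, $Q_2$, $U\setminus Q_1$ and $V\setminus(U\cup Q_2)$ form a ring partition. Hence $G$ is $3$-calm if and only if it has no disconnected cut.
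\end{proof}

\begin{remark}
{\bf (a)} Under any of conditions (a)--(d), \cite[Theorem 2.3]{BP} also gives the global bound
\[
\dist(X,\F)\le(1+c\sqrt n)\dist(X,\Omega)+c\sum_{i=\kappa+1}^n\sigma_i(X)\quad\text{for all }X\in\mathbb S^n,
\]
where the $\sigma_i(X)$ are the singular values in nonincreasing order.

\medskip\noindent
{\bf (b)} In all other cases, the curves in Propositions \ref{bad1} and \ref{bad2} rule out a bound $\dist(X,\F)\le c\,\tau(X)^\alpha$ for every $\alpha>1/2$.
\end{remark}

\subsection{Error bound for an alternating projection method}

The proof of Theorem \ref{high} provides a method for finding a completion of rank at most $\kappa$.

\bigskip\noindent
\fbox{\parbox{0.96\textwidth}{{\bf Alternating projections with the clique kernels removed}
\begin{description}
\item[(S.0)] Form $K$ from the kernels of the prescribed clique blocks. Let $\mathcal A$ be the set of symmetric matrices that have the prescribed entries and annihilate $K$. Choose $X^0\in\mathcal A$ and put $k:=0$.
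\item[(S.1)] Compute $Y^k=\Pi_{\mathcal P}(X^k)$ from an eigenvalue decomposition.
\item[(S.2)] Compute $X^{k+1}=\Pi_{\mathcal A}(Y^k)$, increase $k$ by one, and return to (S.1).
\end{description}}}

\bigskip

It is well known that transversality gives local linear convergence of alternating projections \cite{LLM}. Above the threshold, transversality follows from the graph. The clique blocks may be singular, and the limit may have rank less than $\kappa$.

\begin{theorem}
Let $\kappa\ge n-\ell+3$ and $\Omega\ne\F$. There are $\delta>0$ and $\theta\in(0,1)$ such that, for every $X^0\in\mathcal A$ with $\dist(X^0,\mathcal P)\le\delta$, the iterates converge to a point $X^\infty\in\F$ and
\[
\|X^k-X^\infty\|_F\le\frac{\|X^k-Y^k\|_F}{1-\theta}\le\frac{\theta^k}{1-\theta}\|X^0-Y^0\|_F\quad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof}
These are the iterates in the proof of Theorem \ref{high}. That proof shows that $\|X^k-Y^k\|_F=\dist(X^k,\mathcal P)$ contracts by the factor $\theta$ at each step. The first inequality is \eqref{rate} for the sequence restarted at $X^k$.
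\end{proof}

\section{Conclusions}

We have determined all pairs $(G,\kappa)$ for which the Lipschitzian error bound for rank constrained correlation matrices survives arbitrary feasible prescriptions on the edges of $G$. Except for generalized wheels, the bound holds at all ranks from $n-\ell+3$ upward and, if $G$ has a hole, fails at rank $n-\ell+2$. The same classification decides whether the rank penalty is exact for all Lipschitz objectives, and it is computationally hard only at rank three.

\medskip

The results concern real matrices and equality constraints, and the constants depend on the data. We do not know the corresponding classification for complex Hermitian matrices, or the best H\"older exponent for a given pair $(G,\kappa)$ at which the Lipschitzian bound fails.

\begin{thebibliography}{99}
\bibitem{BP} S. Bi and S. Pan, Error bounds for rank constrained optimization problems and applications, Oper. Res. Lett. 44 (2016), 336--341. arXiv:1603.07070.

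\bibitem{BSV} G. Blekherman, R. Sinn and M. Velasco, Do sums of squares dream of free resolutions?, SIAM J. Appl. Algebra Geom. 1 (2017), 175--199.

\bibitem{CSZ} R. Chen, D. Sun and L. Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709.

\bibitem{DPW} D. Drusvyatskiy, G. Pataki and H. Wolkowicz, Coordinate shadows of semidefinite and Euclidean distance matrices, SIAM J. Optim. 25 (2015), 1160--1178.

\bibitem{EGHP} D. Eisenbud, M. Green, K. Hulek and S. Popescu, Restricting linear syzygies: algebra and geometry, Compos. Math. 141 (2005), 1460--1478. Theorem numbers refer to arXiv:math/0404516.

\bibitem{GGLS} M. Gallet, G. Grasegger, J. Legersk\'y and J. Schicho, On the existence of paradoxical motions of generically rigid graphs on the sphere, arXiv:1908.00467.

\bibitem{GS} Y. Gao and D. Sun, A majorized penalty approach for calibrating rank constrained correlation matrix problems, technical report, National University of Singapore, 2010.

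\bibitem{HK} K. Han and S. Kwak, Analysis on some infinite modules, inner projection, and applications, Trans. Amer. Math. Soc. 364 (2012), 5791--5812.

\bibitem{LLM} A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, Found. Comput. Math. 9 (2009), 485--513.

\bibitem{MP} B. Martin and D. Paulusma, The computational complexity of disconnected cut and $2K_2$-partition, J. Combin. Theory Ser. B 111 (2015), 17--37.

\bibitem{Qi} H. Qi, Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming, Linear Algebra Appl. 430 (2009), 1151--1164.

\bibitem{QPL} Y. Qian, S. Pan and Y. Liu, Calmness of partial perturbation to composite rank constraint systems and its applications, arXiv:2102.10373.

\bibitem{ST} Y. Sekiguchi and S. Tanigawa, Matrix completion discriminants, arXiv:2610.21341.

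\bibitem{Tan} S. Tanigawa, Singularity degree of the positive semidefinite matrix completion problem, arXiv:1603.09586.
\end{thebibliography}

\end{document}
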